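\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ns}[1]{{}^{*}#1}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sign}{sign}

\title{One-Class Learning Beyond Linear Separability:\\
No Fixed Number of Features Detects a Wedge by its Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study which classes can be detected by their mean after the data are mapped to a feature space. We prove that no fixed number of features is enough even for wedges, the intersections of two half-spaces in $\R^3$. The features may be arbitrary functions chosen after seeing the unlabeled points. It follows that the intersection of two sign matrices of sign-rank three can have arbitrarily large sign-rank, which answers a question of Hatami, Hatami, Pires, Tao and Zhao. More generally, parities are the only Boolean rules that keep the required dimension bounded. Finally, we show that polyhedra in $\R^3$ with a fixed number of facets become detectable when the probability of the class is given together with its mean, and that in $\R^5$ this fails already for wedges.
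\end{abstract}

\section{Introduction}

In one-class semi-supervised learning we are given a pool of unlabeled points and some information about one class, and we must decide which points belong to that class. Bauman and Bauman \cite{BB} asked how little information is enough. They showed that a linearly separable class is determined by its mean, and they recovered it by a linear program that finds the most probable set with this mean.

For other classes they proposed to pass to a feature space in which the class becomes linearly separable. An ellipsoid needs only the first and second moments. A general kernel, however, uses one feature for every point of the pool, and then the mean is no shorter than the list of labels. So the scope of the method depends on the following question: \emph{which families of classes can be detected by a mean whose dimension does not grow with the pool?}

One might expect a positive answer for every family described by a fixed number of polynomial inequalities. The first test is the family of \emph{wedges}, i.e., intersections of two open half-spaces. Polynomial features of bounded degree are known to fail for wedges. This does not settle the question, because features adapted to the pool are much stronger: in the plane, a bounded number of them separates every wedge. We show that in three dimensions no choice of features works.

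The contributions of this paper are as follows.
\begin{itemize}
\item We prove that a Boolean combination of $k$ half-spaces in $\R^{k+1}$ can be made linearly separable in bounded dimension only when the combining rule is a parity. The result also covers partially defined rules (Theorem \ref{main}).
\item We deduce that the sign-rank of the intersection of two sign matrices is not bounded by any function of their sign-ranks (Corollary \ref{and}).
\item We show that convex polyhedra with at most $k\geq2$ facets can be detected by a mean of bounded dimension in $\R^2$, but not in $\R^3$ (Theorems \ref{plane} and \ref{space}).
\item We show that one more number, the probability of the class, restores detection in $\R^3$, but not in $\R^5$ (Theorems \ref{space} and \ref{five}).
\end{itemize}

The lower bounds are proved by compactness. They show that the required dimension tends to infinity on explicit grids, but they give no rate.

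\section{Related work}

The related work falls into two groups. The first concerns recovery from means. Chow \cite{Chow} proved that a threshold function is determined by its probability and its first moments. The largest probability of a fuzzy set with a given mean is the zonoid depth of Koshevoy and Mosler \cite{KM}. For families closed under complements, learning from fixed linear statistics is known to require linear separation; see Daniely and Feldman \cite{DF} for the margin and Zhang \cite{Zhang} for the dimension. Our Lemma \ref{detect} is an elementary statement of the same kind.

The second group concerns the least dimension in which a family becomes linearly separable. This is essentially the \emph{sign-rank} of its membership matrix, i.e., the least rank of a real matrix with the same signs. Lower bounds have been obtained by counting \cite{BES}, by Forster's spectral method \cite{Forster}, and by topological arguments (see \cite{Blondal}). For polynomial features, Minsky and Papert \cite{MP} proved that the intersection of two half-spaces needs unbounded degree, and Sherstov \cite{Sherstov} gave strong quantitative bounds. For arbitrary features, the closest result is due to Bun, Mande and Thaler \cite{BMT}: intersection can raise the sign-rank from $r$ to $r^{\Omega(\log r)}$. This gives only a constant when $r$ is fixed. Hatami, Hatami, Pires, Tao and Zhao \cite{HHPTZ} asked whether bounded sign-rank is preserved by intersection, or equivalently whether semialgebraic matrices of bounded complexity have bounded sign-rank. They showed that the VC dimension, Forster's method and the rectangle method cannot give a negative answer, because such matrices have large constant submatrices \cite{APPRS}. Boolean combinations of zero patterns of low-rank matrices do have bounded sign-rank \cite{GHIS}. To our knowledge, the question for sign patterns has remained open.

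Unlike these lower bounds, ours reduces arbitrary features to polynomial ones. We extract real Borel features from an ultraproduct, express them through smooth features, and take the leading Taylor term. Three classical ideas enter. The passage from generic continuity to continuity follows the regularity theory of functional equations \cite{Jarai}. Smoothness comes from the velocity averaging estimate of \cite{GLPS}. The final parity obstruction for polynomials is familiar in real algebraic geometry \cite{ABR}.

\section{Detection in Feature Spaces}

Let $X$ be a finite pool and let $\Phi:X\to\R^m$ be an arbitrary feature map. For a probability measure $P$ on $X$ and a set $A$ with $P(A)>0$, the mean of $A$ is
\[
\mu(A)=\frac1{P(A)}\int_A\Phi\,dP .
\]

\subsection{Detection and Linear Separability}

\begin{definition}
The map $\Phi$ \emph{detects} a family $\mathcal C$ of subsets of $X$ \emph{by mean} if, for every $P$ and all $A,B\in\mathcal C$ of positive probability, $\mu(A)=\mu(B)$ implies $P(A\triangle B)=0$. It detects $\mathcal C$ \emph{by mean and probability} if this implication holds whenever also $P(A)=P(B)$. It \emph{separates} one set from another if some affine function of $\Phi$ is positive on the first and negative on the second.
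\end{definition}

The map $\Phi$ may depend on $X$, but it must work for every $P$. For one fixed $P$, a single generic feature would encode every subset of the support in the digits of its mean. Sufficiency in part (i) of the next lemma is the theorem of \cite{BB} for strict separation.

\begin{lemma}\label{detect}
(i) If $X\in\mathcal C$, then $\Phi$ detects $\mathcal C$ by mean if and only if it separates every $A\in\mathcal C$ from $X\setminus A$.

(ii) $\Phi$ detects $\mathcal C$ by mean and probability if and only if it separates $A\setminus B$ from $B\setminus A$ for all $A,B\in\mathcal C$.
\end{lemma}

\begin{proof}
{\bf Sufficiency.} Let $\mu(A)=\mu(B)$ and $P(A)\le P(B)$, and let $f$ be the separating affine function. In both parts,
\[
\int_{A\triangle B}|f(\Phi)|\,dP=\int_Af(\Phi)\,dP-\int_Bf(\Phi)\,dP=\big(P(A)-P(B)\big)f(\mu(A)).
\]
The right side is nonpositive in (i), since $f(\mu(A))>0$, and zero in (ii). Hence $P(A\triangle B)=0$.

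{\bf Necessity.} If two sets are not separated, the convex hulls of their images meet. So the sets carry probability measures $P_1,P_2$ with equal means. Take $P=(P_1+P_2)/2$. In (i), $A$ and $X$ have the same mean. In (ii), $A$ and $B$ have the same mean and probability.
\end{proof}

\subsection{Points, Lines and Borel Features}

Fix $k\ge1$. A \emph{point} is $x=(t,y)\in\R\times\R^k$. A \emph{line} is $w=(a,b)\in\R^k\times\R^k$, viewed as the set $\{y=ta+b\}$. Put
\[
s(x,w)=y-ta-b\in\R^k .
\]
Each line defines $k$ half-spaces $\{s_i>0\}$. A \emph{rule} is a function $\sigma$ from a nonempty subset of $\{\pm1\}^k$ to $\{\pm1\}$. It is a \emph{parity} if it agrees on its domain with $\pm\prod_{i\in J}\varepsilon_i$ for some fixed sign and some set $J$, possibly empty. We write $\sigma(x,w)=\sigma(\sign s(x,w))$ when all $s_i\neq0$ and the right side is defined.

Let $I=\{(x,w):s(x,w)=0\}$ be the set of incident pairs. Both $(x,a)$ and $(w,t)$ are global coordinates on $I$, so its projections to points and to lines are open maps. A \emph{window} is a pair of nonempty open sets, $U$ of points and $U'$ of lines, such that every point of $U$ lies on a line of $U'$ and every line of $U'$ meets $U$. Any two open sets that contain an incident pair contain a window with $U$ connected: project a small ball of $I$.

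We use two standard facts about Baire category \cite[Section 8]{Kechris}. A Borel map between Euclidean spaces has a continuous restriction to some comeagre set. A meagre subset of a product has meagre sections over comeagre many points (the Kuratowski--Ulam theorem). Applying the second fact countably many times, we can shrink any comeagre sets $S\subset U$, $T\subset U'$ to comeagre sets with the following property.
\begin{itemize}
\item[(KU)] For each $x\in S$, the set $T$ is comeagre among the lines of $U'$ through $x$. For each $w\in T$, the set $S$ is comeagre in $w\cap U$.
\end{itemize}

Let $\F$ be an ordered field, with the order topology, in which some sequence of positive elements tends to zero. We identify a subspace of $\F^p$ with its orthogonal projector. By Cramer's rule, the kernels of a convergent sequence of matrices converge if the matrices and their limit have the same rank.

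\begin{definition}
Let $(U,U')$ be a window and let $B:I\cap(U\times U')\to\F^{p\times q}$ be continuous. An \emph{orthogonal pair} consists of subspaces $E_x\subset\F^p$ and $E'_w\subset\F^q$ of constant dimensions, defined and continuous on comeagre sets $S\subset U$ and $T\subset U'$, such that
\[
E_xB(x,w)E'_w=0\quad\text{for all incident }x\in S,\ w\in T .
\]
\end{definition}

\begin{lemma}\label{regular}
Every orthogonal pair is contained, on comeagre subsets of some subwindow, in an orthogonal pair that is defined and continuous on the whole subwindow. If $\F=\R$ and $B$ is smooth, the larger pair can be chosen smooth.
\end{lemma}

\begin{proof}
Among the orthogonal pairs on subwindows that contain the given pair on comeagre sets, take one with the largest $\dim E+\dim E'$. It remains maximal on every subwindow. Assume (KU).

If finitely many lines $w_i\in T$ pass through $x\in S$, then $E_x$ lies in the kernel of the matrix obtained by stacking the blocks $E'_{w_i}B(x,w_i)^T$. We say that these lines \emph{determine} $x$ if $E_x$ is the whole kernel, i.e., if the rank has its largest possible value $p-\dim E$. Points determine a line in the same way.

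{\bf Step 1: generic points and lines are determined.} Let $r(x)$ be the largest rank of such a matrix at $x$. If $x_n\to x$ in $S$, then by (KU) each line of $T$ through $x$ is a limit of lines of $T$ through $x_n$. So $r$ is lower semicontinuous on $S$, and every open subset of $U$ contains an open set $V$ with $r$ constant on $S\cap V$. The same approximation shows that the common kernel of all blocks at $x$ is continuous on $S\cap V$. This kernel forms an orthogonal pair with $E'$, so it equals $E_x$ by maximality.

Thus the determined points are open and dense in $S$, and likewise for lines. Shrink $S$ and $T$ to these sets and restore (KU). Since determining lines and points can be perturbed, all remaining points and lines are still determined.

{\bf Step 2: extension of $E$.} Fix $x_0\in S$, lines $w_i\in T$ that determine it, and points $x_{ij}\in S\setminus\{x_0\}$ that determine $w_i$. Let $\theta_0$ list the slopes of the $w_i$ and the $t$-coordinates of the $x_{ij}$. For $\theta=(a_i,t_{ij})$, let $w_i(x,\theta)$ be the line through $x$ with slope $a_i$, and let $x_{ij}(x,\theta)$ be its point at $t=t_{ij}$.

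Choose small neighborhoods $V$ of $x_0$ and $\Theta$ of $\theta_0$. For each $x\in V$, the maps $\theta\mapsto x_{ij}(x,\theta)$ are open on $\Theta$. Moreover, the minors that witness the ranks above exceed a fixed positive element of $\F$ in absolute value whenever all points of the configuration are in $S$ and all its lines are in $T$.

Let $x\in V$ be arbitrary and let $x_n\to x$ with $x_n\in S\cap V$. For comeagre many $\theta\in\Theta$ we have, for all $i,j,n$,
\[
w_i(x_n,\theta)\in T,\qquad x_{ij}(x_n,\theta)\in S,\qquad x_{ij}(x,\theta)\in S .
\]
Fix such a $\theta$. The subspaces $E_{x_{ij}(x_n,\theta)}$ converge. The matrices that determine $w_i(x_n,\theta)$ therefore converge, and the bound on the minors prevents a drop in rank. So the subspaces $E'_{w_i(x_n,\theta)}$ converge. For the same reason, the $E_{x_n}$ converge. As the sequence was arbitrary, $E$ extends continuously to $V$.

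{\bf Step 3: extension of $E'$.} Restrict the window to $V$. By Step 1, some line $w_0$ is determined by points of $V$. For $w$ near $w_0$, stack the blocks of the points of $w$ with the same $t$-coordinates. This matrix is continuous in $w$ and has rank at least $q-\dim E'$. For $w\in T$ it annihilates $E'_w$, by (KU) and continuity. So its rank is constant, and its kernel extends $E'$ continuously. Orthogonality extends by density. We may now take $S=U$ and $T=U'$.

{\bf Step 4: smoothness.} Let $\F=\R$ and let $B$ be smooth. The points that are determined by determined lines form an open set $U_1$, which is dense by Step 1. Let $U'_1$ be the open set of lines determined by points of $U_1$. For $x\in U_1$, we can perturb $\theta$ as in Step 2 so that all $x_{ij}(x,\theta)$ lie in $U_1$. Hence every point and every line of the window $(U_1,U'_1)$ is determined within this window.

Suppose that $E'$ belongs to the Sobolev space $H^r_{\rm loc}(U'_1)$, which is true for $r=0$. Fix $x_0\in U_1$. Take a smooth $\chi\ge0$, compactly supported in $I\cap(U_1\times U'_1)$ and positive at the incidences that determine $x_0$. Put
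\[
f=\chi BE'B^T,\qquad A(x)=\int f(x,a)\,da .
\]
Then $A$ is continuous and positive semidefinite, and $\ker A(x)=E_x$ near $x_0$. The operator $\partial_t+a\cdot\nabla_y$ differentiates along lines and annihilates $E'$. So both $f$ and $(\partial_t+a\cdot\nabla_y)f$ are in $H^r$. Take the Fourier transform in $(t,y)$. If $f$ is supported in $|a|\le R$, the Cauchy--Schwarz inequality gives
\[
|\hat A(\tau,\xi)|^2\le\int_{|a|\le R}\frac{da}{1+(\tau+a\cdot\xi)^2}\ \int\big(1+(\tau+a\cdot\xi)^2\big)|\hat f(\tau,\xi,a)|^2\,da .
\]
The first factor is $O((1+|\tau|+|\xi|)^{-1})$: integrate in the direction of $\xi$ if $|\tau|\le2R|\xi|$, and use $|\tau+a\cdot\xi|\ge|\tau|/2$ otherwise. Hence $A\in H^{r+1/2}$.

Near $x_0$, the projector $E_x$ is a smooth function of $A(x)$, namely the spectral projector for the eigenvalues near zero. A smooth function of finitely many bounded functions in $H^{r'}_{\rm loc}$, $r'>0$, is again in $H^{r'}_{\rm loc}$ \cite[Chapter 13]{Taylor}. So $E\in H^{r+1/2}_{\rm loc}(U_1)$. Similarly, $E'_w$ is locally the kernel of $\int\chi B^TEB\,dt$ for a suitable $\chi$. This integral is at least as regular as $E$, so $E'\in H^{r+1/2}_{\rm loc}(U'_1)$. By induction, $E$ and $E'$ are smooth.
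\end{proof}

\begin{lemma}\label{borel}
Let $(U,U')$ be a window, let $g:U\to\R^d$ and $h:U'\to\R^d$ be Borel maps, and let $K(x,w)=g(x)\cdot h(w)$. Suppose that $\sigma(x,w)K(x,w)\ge0$ wherever $\sigma(x,w)$ is defined. Suppose also that $K$ does not vanish identically on $S\times T$ whenever $S$ and $T$ are dense in the two sets of a subwindow. Then $\sigma$ is a parity.
\end{lemma}

\begin{proof}
Consider all representations
\[
K(x,w)=g(x)^TB(x,w)h(w),\qquad B(x,w)=e(x)^Te'(w),
\]
that hold on $S\times T$, where $S,T$ are comeagre in a subwindow. Here $e$ and $e'$ are smooth $d\times p$ and $d\times q$ matrices on that subwindow, and $g:S\to\R^p$, $h:T\to\R^q$ are continuous. One such representation has $e=e'=\mathrm{Id}$. Choose one with the least $p+q$.

Let $J_x$ be the span of the columns of $e(x)$ and of all their derivatives. On the open set where $\dim J_x$ is maximal, $J_x$ locally has a smooth basis whose derivatives lie in $J_x$, so $J_x$ is locally constant. Shrink the window so that $J_x$ and the corresponding space $J'_w$ for $e'$ are constant. If $B$ vanished to infinite order at an incidence, we would have $J\perp J'$ and $K=0$, which is excluded.

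Use $(t,a,b,s)$ as coordinates on pairs, so that $I=\{s=0\}$. There is thus a least order $j$ at which some $s$-derivative of $B$ is not identically zero on $I$. Near each incidence,
\[
B=\sum_{|\alpha|=j}s^\alpha B_\alpha+O(|s|^{j+1}),
\]
where the $B_\alpha$ are smooth on $I$. Shrink the window so that one coefficient $B_{\alpha_0}$ is nowhere zero, and so that $g$ and $h$ are nowhere zero. By the Kuratowski--Ulam theorem, we may also assume that $S$ is dense in every slice $U\cap\{t=\mathrm{const}\}$ that it meets.

For incident $x\in S$ and $w\in T$, consider the polynomial
\[
Q(s)=\sum_{|\alpha|=j}s^\alpha\,g(x)^TB_\alpha(x,w)h(w).
\]
Given $s$, choose $\delta_n\downarrow0$ and $s_n\to s$ with $x_n=x+(0,\delta_ns_n)\in S$. Then $\delta_n^{-j}K(x_n,w)\to Q(s)$. Hence $\sigma(\sign s)Q(s)\ge0$ wherever $\sigma(\sign s)$ is defined.

Suppose that $Q=0$ for every such $x,w$. Then the spans of $g(x)$ and $h(w)$ form an orthogonal pair for $B_{\alpha_0}$. Lemma \ref{regular} places them in a smooth orthogonal pair $E,E'$. Since $B_{\alpha_0}\ne0$, we have $\dim E+\dim E'<p+q$. Writing $g$ and $h$ in smooth local bases of $E$ and $E'$ contradicts minimality.

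So $Q\neq0$ for some $x,w$. For suitable values $|s_1|\gg\dots\gg|s_k|\gg1$, the lexicographically leading term $cs^\alpha$ exceeds in absolute value the sum of the absolute values of the other terms. Varying the signs of the $s_i$ gives $\sigma(\varepsilon)=\sign(c)\prod_i\varepsilon_i^{\alpha_i}$ on the domain of $\sigma$.
\end{proof}

\subsection{Reduction of Arbitrary Features to Borel Features}

Features on finer and finer grids need not have a useful real limit, since their values may occupy more and more orders of magnitude. We therefore take the limit in an ultrapower $\ns{\R}$ of $\R$, over a nonprincipal ultrafilter on the natural numbers.

We recall the facts that we need \cite{Goldblatt}. \emph{Internal} sets and functions are ultraproducts of ordinary ones, and \emph{hyperfinite} sets are ultraproducts of finite ones. An internal function on a hyperfinite set attains its maximum, and a nonempty bounded internal set of numbers has a supremum. A number is \emph{finite} if it is bounded by an ordinary real, and it then has a standard part $\st$. The standard part of an internal set of finite vectors is compact. Finally, \emph{saturation} says that countably many internal conditions can be met together if every finite number of them can.

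In this subsection, $S$ and $T$ are hyperfinite sets of points and of lines with finite coordinates. Their subsets, and functions on them, are internal unless stated otherwise.

\begin{definition}
Let $D(S)$ be the interior of $\st(S)$. The set $S$ is \emph{large} if $D(S)\neq\emptyset$, and it is \emph{dense in} an open set $V$ if $V\subset D(S)$. The same terms apply to $T$. The pair $(S,T)$ is a \emph{patch} if some point of $D(S)$ lies on some line of $D(T)$. A \emph{subpatch} is a patch $(S',T')$ with $S'\subset S$ and $T'\subset T$. A patch is \emph{framed} if there is a window $(U,U')$ with $U$ connected such that $S\subset\ns U$ is dense in $U$ and $T\subset\ns{U'}$ is dense in $U'$.
\end{definition}

The following observations will be used throughout. A set is dense in $V$ exactly when it meets $\ns{V_1}$ for each rational ball $V_1\subset V$, so density is a countable list of internal conditions. If $S=S_1\cup S_2$, then $D(S_1)\cup D(S_2)$ is dense in $D(S)$. Hence one part of any finite partition of $S$ or of $T$ gives a subpatch, and removing a set that is not large preserves density. Every patch has a framed subpatch. In a framed patch, a large subset of either side forms a patch with the other side.

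\begin{lemma}\label{spread}
In a framed patch $(S,T)$, let some subsets of $S$ and of $T$ be marked, and let subsets of marked sets be marked. Call a set \emph{free} if it has no large marked subset. Suppose that a free subset of one side never forms a patch with a marked subset of the other side. If some large subset of $S$ is free, then $S$ and $T$ are free.
\end{lemma}

\begin{proof}
Let a free set be dense in a nonempty open $V_0\subset U$. Let $V'_n$ be the set of lines of $U'$ that meet $V_n$, and let $V_{n+1}$ be the set of points of $U$ on these lines. All these sets are open. The hypothesis shows successively that $T\cap\ns{V'_0}$, $S\cap\ns{V_1}$, $T\cap\ns{V'_1},\dots$ are free.

Call two points of $U$ equivalent if they are joined by a chain of lines of $U'$ that meet in $U$. Each class is open. Indeed, if $x\ne x'$ are points of $U$ on a line of $U'$, then every point near $x$ is joined to $x'$ by a line of $U'$. Since $U$ is connected, there is only one class. So the $V_n$ cover $U$ and the $V'_n$ cover $U'$. A large marked set would therefore have a large intersection with some $\ns{V_n}$ or $\ns{V'_n}$, $n\ge1$, which is impossible.
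\end{proof}

A \emph{gauge} is a function $\rho(x,w)=\alpha(x)\beta(w)$ with $\alpha,\beta>0$. Dividing by a gauge changes neither signs nor rank.

\begin{lemma}\label{compare}
For any two gauges $\rho,\rho'$ on a patch, there is a subpatch on which $\rho\le2\rho'$ everywhere or $\rho'\le2\rho$ everywhere.
\end{lemma}

\begin{proof}
Suppose not. Frame the patch and write $\rho/\rho'=\alpha(x)/\beta(w)$. Given $c>0$, mark the subsets of $\{\alpha\ge c\}$ and of $\{\beta\ge c\}$. A patch formed by a free set and a marked set would contain a subpatch with $\alpha<c\le\beta$ or with $\beta<c\le\alpha$. So Lemma \ref{spread} applies: if $\{\alpha<c\}$ is large, then neither $\{\alpha\ge c\}$ nor $\{\beta\ge c\}$ is large.

Hence exactly one of $\{\alpha\ge c\}$ and $\{\alpha<c\}$ is dense in $U$. Let $C$ be the set of $c>0$ for which the first is dense. Both $C$ and its complement are countable intersections of internal sets, so $C$ is internal by saturation. It contains $\min\alpha$ and is bounded by $\max\alpha$. Choose $c\in C$ with $2c\notin C$. Then $\{\alpha\ge c\}$ and $\{\beta<2c\}$ form a subpatch on which $\beta\le2\alpha$, a contradiction.
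\end{proof}

\begin{definition}
A function $K$ on a patch is \emph{tame} if there is a gauge $\rho$ such that $K/\rho$ is finite everywhere, and there is no subpatch on which $K/\rho$ is infinitesimal everywhere.
\end{definition}

\begin{lemma}\label{tame}
Let $d$ be an ordinary integer, and let $K(x,w)=\varphi(x)\cdot\psi(w)$ on a patch, where $\varphi$ and $\psi$ take values in $\ns{\R}^d$. Then $K$ is zero or tame on some subpatch.
\end{lemma}

\begin{proof}
We may assume that each of $\varphi,\psi$ vanishes everywhere or nowhere. For $d=1$, the function $K$ is then zero, or tame with the gauge $|K|$. Suppose that $d\ge2$ is the least dimension of a counterexample. We take its patch $(S,T)$ framed, with $\varphi,\psi$ nowhere zero. For an invertible matrix $M$ over $\ns\R$, put
\[
\varphi_M=\frac{M\varphi}{|M\varphi|},\qquad \psi_M=\frac{M^{-T}\psi}{|M^{-T}\psi|},\qquad K_M=\varphi_M\cdot\psi_M .
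\]
The function $K_M$ differs from $K$ by a gauge, so it is also a counterexample. In Steps 1--5 we choose $M$ so that the vectors $\varphi_M$ stay as far from hyperplanes as possible. In Steps 6 and 7 we use Lemma \ref{regular} to find a hyperplane that is too close to them.

{\bf Step 1.} \emph{For every $M$ and every unit vector $u$, each subpatch has a subpatch on which}
\begin{equation}\label{small}
|K_M|\le|u\cdot\varphi_M|\,|u\cdot\psi_M| .
\end{equation}
Put $L=(u\cdot\varphi_M)(u\cdot\psi_M)$ and $K'=K_M-L$. The rank of $K'$ is at most $d-1$. Pass to a subpatch on which $K'$ is zero or tame, and $L$ vanishes everywhere or nowhere. Neither can be zero, since $K_M$ would then have rank less than $d$. So $|L|$ is a gauge, and $K'$ is tame with some gauge $\rho$. Apply Lemma \ref{compare}.

If $\rho\le2|L|$, then $K_M/|L|$ is finite. Since $K_M$ is not tame, this ratio is infinitesimal on a subpatch, which gives (\ref{small}).

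If $|L|\le2\rho$, then $K_M/\rho$ is finite. So $|K_M|\le\delta\rho$ on a subpatch, for some infinitesimal $\delta>0$. Apply Lemma \ref{compare} to $2\delta\rho$ and $|L|$. Either $\delta\rho\le|L|$, which gives (\ref{small}), or $|L|\le4\delta\rho$. The latter gives $|K'|\le5\delta\rho$, contrary to tameness.

{\bf Step 2.} For $\gamma>0$, call a subset of $S$ \emph{$(M,\gamma)$-flat} if $|u\cdot\varphi_M|\le\gamma$ on it for some unit vector $u$. Define flat subsets of $T$ using $\psi_M$, and mark the flat sets. If one side of a patch is flat, then (\ref{small}) gives a subpatch with $|K_M|\le\gamma$. Both sides of this subpatch are flat: take for $u$ the vector of any element of the opposite side. So the hypothesis of Lemma \ref{spread} holds. Put
\[
G_M=\{\gamma>0:\ S\text{ has no large $(M,\gamma)$-flat subset}\},\qquad G=\bigcup_MG_M .
\]
These sets are closed downwards among positive numbers; they need not be internal. We have the following two facts.
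\begin{itemize}
\item[(a)] If $\gamma\notin G_M$, then every large subset of $S$ has a large $(M,\gamma)$-flat subset, by Lemma \ref{spread}. Hence every subpatch has a subpatch on which $|K_M|\le\gamma$.
\item[(b)] If $\gamma\in G_M$ and $S'\subset S$ is dense in each of finitely many balls $V_i$, then there are points $x_i\in S'\cap\ns{V_i}$ such that any $d$ of the vectors $\varphi_M(x_i)$ have $|\det|\ge\gamma^d$.
\end{itemize}
To prove (b), choose each vector at distance more than $\gamma$ from every span of at most $d-1$ earlier vectors. This excludes finitely many flat sets, whose standard parts are closed and nowhere dense. So any point of $S'$ in a suitable smaller rational ball will do.

{\bf Step 3.} \emph{The set $G$ consists of infinitesimals and is closed under square roots.} If $\gamma$ is not infinitesimal, cover the unit sphere by finitely many caps of radius $\gamma$. Their preimages are flat since $d\ge2$, and one of them is large. So $\gamma\notin G$.

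Now suppose that $\gamma\in G_M$ and $\sqrt\gamma\notin G$. We construct large sets $S_j$ and matrices $A_j$ with $|A_j\varphi_M|\le1$ on $S_j$, starting from $S_0=S$ and $A_0=\mathrm{Id}$. By (a), applied to $A_jM$, there are a large $S_{j+1}\subset S_j$ and a unit vector $u$ with $|u\cdot A_j\varphi_M|\le\sqrt\gamma$ on $S_{j+1}$. Let $A_{j+1}$ be $A_j/2$ followed by a stretch along $u$ by the factor $\gamma^{-1/2}$. By (b), $S_j$ contains $d$ points whose vectors $\varphi_M$ have $|\det|\ge\gamma^d$. Therefore
\[
\gamma^d\,(2^{-d}\gamma^{-1/2})^j\le1 .
\]
This is false for $j=2d+1$, since $\gamma$ is infinitesimal.

{\bf Step 4.} \emph{There is a nonincreasing sequence $c_n>0$ with}
\begin{equation}\label{cut}
G=\{\gamma>0:\ \gamma<c_n\text{ for all }n\}.
\end{equation}
List the rational balls in $U$ as $V_1,V_2,\dots$. For $n\ge d$, let $c_n$ be the supremum, over $M$ and over points $x_i\in S\cap\ns{V_i}$, $i\le n$, of the least $|\det|$ of $d$ of the vectors $\varphi_M(x_i)$. By minimality of $d$, no large subset of $S$ is mapped into a hyperplane. So the construction in (b) gives $c_n>0$.

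If $\gamma\in G$, then $\gamma^{1/(2d)}\in G$ by Step 3, and (b) gives $c_n\ge\sqrt\gamma>\gamma$. Conversely, let $0<\gamma<c_n$ for all $n$. By saturation, there are a matrix $M$ and a set $S'\subset S$, dense in $U$, such that any $d$ points of $S'$ have $|\det|\ge\gamma$. Every $(M,\gamma/(2d))$-flat subset of $S'$ then has fewer than $d$ points. By Lemma \ref{spread}, $\gamma/(2d)\in G$, and Step 3 gives $\gamma\in G$.

By (\ref{cut}) and saturation, $G$ is nonempty, and each of its countable subsets has an upper bound in $G$.

{\bf Step 5.} \emph{A single matrix satisfies $G_M=G$.} Fix a countable, external set $Z\subset S$ that meets every $\ns{V_i}$. Suppose that $x_0,\dots,x_d\in Z$ and that any $d$ of the vectors $\varphi(x_i)$ are independent. Write $\varphi(x_0)=\sum_{i=1}^d\lambda_i\varphi(x_i)$, and let $M'$ send the vectors $\lambda_i\varphi(x_i)$ to the standard basis. This gives countably many matrices $M'$.

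If $\gamma\in G_M$, the proof of (b) provides $x_0,\dots,x_d\in Z$ for which all determinants of the $\varphi_M(x_i)$ are at least $\gamma^d$ in absolute value. Up to a common scalar, the columns of $MM'^{-1}$ are then $\lambda'_i\varphi_M(x_i)$ with $\gamma^d\le|\lambda'_i|\le\gamma^{-d}$. So this matrix has condition number at most $d^2\gamma^{-3d}\le\gamma^{-4d}$. Consequently, every $(M',\gamma^{5d})$-flat subset of $S$ is $(M,\gamma)$-flat, and $\gamma^{5d}\in G_{M'}$.

By Step 3, $G$ is the union of the countably many sets $G_{M'}$. If each of them missed an element of $G$, an upper bound in $G$ for these elements would lie in none of them. This proves the claim. Fix such an $M$, and replace $\varphi,\psi,K$ by $\varphi_M,\psi_M,K_M$.

If $G$ contained all positive infinitesimals, then $K$ would be tame, because a subpatch with $|K|\le\gamma$ has flat sides. Hence $c_n$ is infinitesimal for large $n$.

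{\bf Step 6: an orthogonal pair.} Put
\[
\mathcal O=\{z:|z|\le1/c_n\text{ for some }n\},\qquad
\mathfrak m=\{z:|z|<c_n\text{ for all }n\}.
\]
By Step 3, the positive numbers outside $G$ are closed under products and include $1/2$. So $\mathcal O$ is a convex subring of $\ns\R$ with maximal ideal $\mathfrak m$, and $\F=\mathcal O/\mathfrak m$ is an ordered field. The images of the $c_n$ in $\F$ are positive and tend to zero. They are eventually infinitesimal, so $\F$ is non-Archimedean and hence totally disconnected. Below, $C$ denotes a positive element of $\mathcal O$ that does not depend on $n$, $x$ or $w$; it may change from line to line.

For a large $S'\subset S$, let $r(S')$ be the least $r$ such that, for every $n$, some large subset of $S'$ has all its vectors $\varphi$ within $c_n$ of an $r$-dimensional subspace. We have $1\le r(S')\le d$, and $r(S')$ cannot decrease when $S'$ shrinks. Pass to a subset of $S$ with the largest value, do the same for $T$, and frame again. Then all large subsets of $S$ have one value $r$, and all large subsets of $T$ have one value $r'$.

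By the definition of $r$, there is an $n_0$ such that no large subset of $S$ has its vectors within $c_{n_0}$ of an $(r-1)$-dimensional subspace. So every large subset supplies $r$ vectors, each at distance more than $c_{n_0}$ from the span of the previous ones. Gram--Schmidt orthogonalization of these vectors has coefficients at most $C$. The same holds for $T$. This has two consequences.
\begin{itemize}
\item[(c)] If the vectors of a large subset of $S$ are within $c_n$ of two $r$-dimensional subspaces, the two projectors differ by at most $Cc_n$. The same holds for $T$ and $r'$.
\item[(d)] Suppose that $|K|\le c_n$ on a subpatch whose vectors are within $c_n$ of subspaces $N,N'$ of dimensions $r,r'$. Then $\|NN'\|\le Cc_n$.
\end{itemize}

We construct families $\mathcal V_n$ of disjoint nonempty open subsets of $U$, starting from the single set $U$ with $S_U=S$. Each $V\in\mathcal V_n$ lies in a member of the previous family, called its parent. It comes with a subset $S_V$ of the parent's set, dense in $V$, whose vectors are within $c_n$ of an $r$-dimensional subspace $N_V$. Take $\mathcal V_n$ maximal. Its union is dense, because all large subsets of $S$ have the value $r$.

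Comeagre many $x\in U$ lie in a member $V_n(x)$ of every $\mathcal V_n$. For these $x$, by (c) and saturation, there is a projector $N_x$ of rank $r$ within $Cc_n$ of $N_{V_n(x)}$ for all $n$. Let $E_x$ be its image modulo $\mathfrak m$. The map $x\mapsto E_x$ is continuous, since it varies by at most $Cc_n$ on each member of $\mathcal V_n$. Construct $T_{V'}$, $V'_n(w)$ and $E'_w$ from $T$ in the same way.

If such a point $x$ lies on such a line $w$, then $S_{V_n(x)}$ and $T_{V'_n(w)}$ form a patch. Since $c_n\notin G$, fact (a) gives a subpatch with $|K|\le c_n$. Applying (d) for every $n$, we obtain $E_xE'_w=0$.

{\bf Step 7: the contradiction.} Apply Lemma \ref{regular} with $B=\mathrm{Id}$. On comeagre many points of some ball $V\subset U$, the subspace $E_x$ lies in a subspace of $\F^d$ that is continuous on all of $V$. This subspace is proper because $r'\ge1$. It is constant, because $V$ is connected and $\F$ is totally disconnected.

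Lift a nonzero vector orthogonal to it, and normalize the lift to a unit vector $u\in\ns\R^d$. Then $N_xu\in\mathfrak m^d$ for comeagre many $x\in V$. For each $n$, the sets $S_{V_n(x)}$ show that $\{|u\cdot\varphi|\le Cc_n\}$ is dense in $V$. Since $Cc_n\to0$ in $\F$, saturation gives a positive $\gamma$, smaller than every $c_n$, for which $\{|u\cdot\varphi|\le\gamma\}$ is dense in $V$. This set is large and flat, although $\gamma\in G=G_M$.
\end{proof}

\subsection{Rules that are Separable in Bounded Dimension}

Let $X_N$ and $W_N$ be the sets of points and of lines whose coordinates are multiples of $1/N$ in $[-1,1]$. Let $d_N(\sigma)$ be the least rank of a real matrix $K$ on $X_N\times W_N$ such that $\sign K(x,w)=\sigma(x,w)$ wherever $\sigma(x,w)$ is defined.

\begin{theorem}\label{main}
If the rule $\sigma$ is a parity, then $d_N(\sigma)\le3^k$ for all $N$. Otherwise, $d_N(\sigma)\to\infty$ as $N\to\infty$.
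\end{theorem}

\begin{proof}
{\bf Sufficiency.} Each $s_i$ has rank at most $3$, and a parity is represented by $\pm\prod_{i\in J}s_i$.

{\bf Necessity.} Suppose that $d_N(\sigma)\le d$ for infinitely many $N$. The ultraproduct along these $N$ is a function $K$ of rank at most $d$ on a patch, with the required signs. Near any incidence, each sign pattern of $s$ occurs on an open set of pairs. So $K$ is not zero on any subpatch. By Lemma \ref{tame}, it is tame on a framed patch $(S,T)$, with window $(U,U')$. Divide $K$ by the gauge.

Choose a square submatrix of $K$ of size $\operatorname{rank}K$ with the largest $|\det|$, and let $x_i$ be its rows. By Cramer's rule, $K(x,w)=\sum_i\lambda_i(x)K(x_i,w)$ with $|\lambda_i|\le1$. Thus we can write $K=\varphi\cdot\psi$ with $\varphi$ and $\psi$ finite.

The set $\{(\st x,\st\varphi(x)):x\in S\}$ is compact and has a nonempty fiber over each point of $U$. Let $g$ select the lexicographically least vector in each fiber; this is a Borel map. Define $h$ on $U'$ in the same way. Taking standard parts gives $\sigma(x,w)\,g(x)\cdot h(w)\ge0$ wherever $\sigma(x,w)$ is defined.

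Suppose that $g\cdot h$ vanishes on a product of sets that are dense in a subwindow. Choose countable dense subsets of these sets, and lift their elements to elements of $S$ and $T$ that realize the selected vectors. Then $K$ is infinitesimal on all pairs of lifts. By saturation, the lifts lie in internal sets $S',T'$ such that $|K|<1/n$ on $S'\times T'$ for every ordinary $n$. These sets form a subpatch, contrary to tameness. So Lemma \ref{borel} applies, and $\sigma$ is a parity.
\end{proof}

\begin{corollary}\label{and}
For every $d$, there are two sign matrices of sign-rank at most $3$ whose entrywise minimum has sign-rank greater than $d$.
\end{corollary}

\begin{proof}
Let $k=2$. The rule $\min(\varepsilon_1,\varepsilon_2)$ is not a parity. Take the matrices $\sign(s_i-\delta)$, $i=1,2$, on $X_N\times W_N$, with $N$ large and $0<\delta<N^{-2}$.
\end{proof}

\subsection{Detecting Polyhedral Classes}

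A \emph{$k$-polyhedron} is an intersection of at most $k$ open half-spaces, and we identify it with its intersection with the pool. The whole pool is a $k$-polyhedron, so both parts of Lemma \ref{detect} apply. For the positive results we use the standard device of rapidly growing weights.

\begin{lemma}\label{select}
Let $X\subset\R^n$ be finite, and let some pairs of disjoint subsets of $X$ be given. Suppose that for each pair the first coordinate axis splits into at most $r$ intervals, and that over each interval some polynomial of degree at most $D$ is positive on the first set and negative on the second. Then a single map with $r\binom{n+D}{D}$ features separates all the pairs.
\end{lemma}

\begin{proof}
Let $\nu(x)$ be the position of the first coordinate of $x$ in the increasing list of such values in $X$. The features are the monomials of degree at most $D$ multiplied by $\Lambda^{i\nu(x)}$, $0\le i<r$. For a given pair, let $Q_0,Q_1,\dots$ be the polynomials, and let half-integers $\tau_1\le\tau_2\le\cdots$ mark the ends of the intervals on the scale of $\nu$. In the sum
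\[
\sum_i\Lambda^{(\nu(x)-\tau_1)+\dots+(\nu(x)-\tau_i)}\,Q_i(x),
\]
the exponent is strictly largest for the interval that contains $x$. That term decides the sign when $\Lambda$ is large. There are finitely many pairs, so one $\Lambda$ serves them all.
\end{proof}

\subsubsection{Classes in the Plane}

The planar case is simple, and we include it only for comparison.

\begin{theorem}\label{plane}
For every finite $X\subset\R^2$, some map with at most $6k^2$ features detects the $k$-polyhedra by mean.
\end{theorem}

\begin{proof}
Put the boundary lines of a polyhedron in general position, and cut the first axis at their crossings. Over each of the at most $k^2$ intervals, the polyhedron is empty, is everything, or is bounded by one or two lines that do not cross. It is therefore separated from its complement by a constant, an affine function, or a product of two affine functions. Apply Lemmas \ref{select} and \ref{detect}.
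\end{proof}

\subsubsection{Classes in Three Dimensions}

\begin{theorem}\label{space}
(i) For every $m$ and all sufficiently large $N$, no map from the grid $X_N\subset\R^3$ to $\R^m$ detects wedges by mean. For each such map and each $p\in(0,1)$, there are a wedge $A$ and a measure $P$ with $P(A)=p$ and $\mu(A)=\mu(X_N)$.

(ii) For every $k$ there is an $m$ such that, for every finite $X\subset\R^3$, some map with $m$ features detects the $k$-polyhedra by mean and probability.
\end{theorem}

\begin{proof}
(i) Choose $N$ with $d_N(\sigma)>m+1$ for $\sigma=\min(\varepsilon_1,\varepsilon_2)$. Then some wedge is not separated from its complement. Take $P=pP_1+(1-p)P_2$, with $P_1,P_2$ as in Lemma \ref{detect}.

(ii) Let $A,B$ be $k$-polyhedra. Intersect each with a large simplex and perturb the planes without changing $A\cap X$ or $B\cap X$. We can arrange that, in every slice $t=\mathrm{const}$ that meets $X$, the planes cut out lines of which no two are parallel and no three are concurrent. Fix such a slice, and let $A_t,B_t$ be the two open polygons. We construct a polynomial that is positive on $A_t\setminus\overline{B_t}$ and negative on $B_t\setminus\overline{A_t}$.

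If the boundaries do not meet, the polygons are nested or disjoint. Then a constant, or up to sign the affine function of one of their edges, suffices.

Otherwise, let $H$ be the convex hull of the points where the boundaries cross. There are at least two such points, and no three are collinear, so all are vertices of $H$. Let $\ell_i$ be affine functions of the sides of $H$, nonnegative on $H$. If $H$ is a segment, take two opposite functions. Let $y\in(A_t\cup B_t)\setminus H$. No vertex of $H$ is in the convex hull of $y$ and the other vertices, since it would then lie in the open set $A_t$ or $B_t$. Hence exactly one $\ell_i(y)$ is negative, and the others are positive.

The two caps $A_t\cap\{\ell_i<0\}$ and $B_t\cap\{\ell_i<0\}$ are nested. Indeed, suppose that both are nonempty. Each meets every outward ray from the midpoint of side $i$ in an initial segment, whose length is continuous in the direction. The two lengths are never equal, since all crossings lie in $H$. Let $J$ be the set of sides where the cap of $A_t$ contains that of $B_t$. Then
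\[
\prod_{i\notin J}\ell_i-\prod_{i\in J}\ell_i
\]
has the required signs.

The crossing point of two given lines is an affine function of $t$. So we can take $\ell_i(t,y)=\pm\det(z(t)-y,\,z'(t)-y)$, where $z(t),z'(t)$ are two such crossing points. All the separating functions thus come from a list of polynomials in $(t,y)$ whose length and degrees are bounded in terms of $k$. By quantifier elimination for the reals, the set of $t$ for which a given member of the list works is a union of boundedly many intervals. Apply Lemmas \ref{select} and \ref{detect}.
\end{proof}

In part (i), the most probable set with the exact mean of $A$ is the whole pool, and its precision is only $p$. The linear program also fails to single out $A$ under the uniform measure on the grid: the fuzzy set $\mathbf 1_A-P_1+P_2$ has the same mean and probability as $A$. Parts (i) and (ii) together give a natural family that is detected by mean and probability in bounded dimension, but is not linearly separable in any bounded dimension.

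\subsubsection{Classes in Five Dimensions}

\begin{theorem}\label{five}
For every $m$ and all sufficiently large $N$, no map from the grid $X_N\subset\R^5$ to $\R^m$ detects wedges by mean and probability. For each such map, there are wedges $A,B$ and a measure $P$ with
\[
P(A)=P(B)=\tfrac12,\qquad P(A\cap B)=0,\qquad \mu(A)=\mu(B).
\]
\end{theorem}

\begin{proof}
Let $k=4$, $A=\{s_1>0,\ s_2>0\}$ and $B=\{s_3>0,\ s_4>0\}$. Let $\sigma$ equal $1$ on the sign patterns of $A\setminus B$ and $-1$ on those of $B\setminus A$. A parity that is constant on the three patterns of $A\setminus B$ involves neither $\varepsilon_3$ nor $\varepsilon_4$. One that is constant on the patterns of $B\setminus A$ involves neither $\varepsilon_1$ nor $\varepsilon_2$. Since $\sigma$ is not constant, it is not a parity.

By Theorem \ref{main}, $d_N(\sigma)>m+1$ for large $N$. So for some line in $W_N$, the sets $A\setminus B$ and $B\setminus A$ are not separated. The proof of Lemma \ref{detect} supplies $P$.
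\end{proof}

\section{Conclusion}

In this paper, we showed that detection of a class by a mean of bounded dimension does not extend from half-spaces to their intersections, whatever features are used. We proved that parities are the only Boolean rules that keep combinations of half-spaces linearly separable in bounded dimension. In particular, bounded sign-rank is not preserved by intersection. For polyhedra with a fixed number of facets, the mean suffices in the plane, the probability must be added in three dimensions, and even both together are insufficient in five.

Two questions remain for future work. The first is how fast $d_N(\sigma)$ grows. The second is whether polyhedra in $\R^4$ can be detected by mean and probability in bounded dimension.

\begin{thebibliography}{99}
\small

\bibitem{APPRS} N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir. Crossing patterns of semi-algebraic sets. \emph{Journal of Combinatorial Theory, Series A}, 111, 2005.

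\bibitem{ABR} C.~Andradas, L.~Br\"ocker, and J.~M. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.

\bibitem{BB} E.~Bauman and K.~Bauman. One-class semi-supervised learning: Detecting linearly separable class by its mean. arXiv:1705.00797, 2017.

\bibitem{BES} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem{Blondal} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Sign-rank, index, and list replicability: Connections and separations. arXiv:2606.18236, 2026.

\bibitem{BMT} M.~Bun, N.~S. Mande, and J.~Thaler. Sign-rank can increase under intersection. In \emph{ICALP}, 2019.

\bibitem{Chow} C.~K. Chow. On the characterization of threshold functions. In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.

\bibitem{DF} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.

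\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem{Goldblatt} R.~Goldblatt. \emph{Lectures on the Hyperreals}. Springer, 1998.

\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \emph{Journal of Functional Analysis}, 76, 1988.

\bibitem{GHIS} M.~G\"o\"os, N.~Harms, V.~Imbach, and D.~Sokolov. Sign-rank of $k$-Hamming distance is constant. In \emph{FOCS}, 2025.

\bibitem{HHPTZ} H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao. Lower bound methods for sign-rank and their limitations. In \emph{APPROX/RANDOM}, 2022.

\bibitem{Jarai} A.~J\'arai. \emph{Regularity Properties of Functional Equations in Several Variables}. Springer, 2005.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

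\bibitem{KM} G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Annals of Statistics}, 25, 1997.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{Sherstov} A.~A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem{Taylor} M.~E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Springer, second edition, 2011.

\bibitem{Zhang} G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
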